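# BLACKWELL OPTIMALITY IN A SINGLE SERVER NETWORK CAN BE HARDER THAN ARITHMETIC

Claude

*Autonomous unpublished manuscript*

In this paper we determine how far the existence theorem of Dekker and Hordijk for Blackwell optimal policies can be made constructive. As in their work, policies are stationary and deterministic. We construct one instance of their non-idling single server network, with exponential service times, rational data and a convex increasing quadratic holding cost. No Blackwell optimal policy of this network can be computed, even with an oracle for all true sentences of arithmetic. More precisely, an oracle computes an $n$-discount optimal policy if and only if it has PA degree over the $(n+1)$st Turing jump. For Blackwell optimality the same holds with the $\omega$th jump. These oracles suffice in every effectively given semi-Markov decision chain with finite action sets that satisfies the assumptions of Dekker and Hordijk. The network is therefore a worst case for all these criteria at once.

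## 1. Introduction

Blackwell [3] proved that a finite Markov decision chain has a policy which is optimal for all small interest rates. Miller and Veinott [14] and Veinott [21] obtained an algorithm from the Laurent series of the discounted rewards. Maximizing its terms one after another gives the $n$-discount optimal policies, and finitely many terms suffice for Blackwell optimality. Denardo [6] carried the expansion over to finite semi-Markov decision chains (SMDC).

For denumerable state spaces and unbounded rewards, existence was proved by Dekker and Hordijk, in discrete time [4] and for SMDC [5]. Later developments are surveyed by Hordijk and Yushkevich [8]. The proof in [5] forms an infinite decreasing sequence of compact sets of policies and takes a point of the intersection. It gives no procedure for finding that point.

The application in [5], which uses estimates of Spieksma [19], is the single server network of Klimov [12] with nonlinear holding costs. For linear costs some priority order is optimal at each interest rate, cf. Tcha and Pliska [20] and Bertsimas and Niño-Mora [2]. There are finitely many orders, so one of them is Blackwell optimal. One might hope that convex quadratic costs still allow an effective description, at least through limits such as those used in value iteration and in the vanishing discount method.

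We show that they do not. Let $\emptyset^{(m)}$ be the $m$th iterate of the halting problem, and let $\emptyset^{(\omega)}$ be the join of these sets, which is equivalent to the set of true sentences of arithmetic. We construct a network with exponential services and a convex quadratic holding cost that has the following properties.

- The oracles that compute an $n$-discount optimal policy are exactly those of PA degree over $\emptyset^{(n+1)}$ (see section 2). Consequently, $n+2$ iterated limits of computable policies are necessary and sufficient to obtain one.
- The oracles that compute a Blackwell optimal policy are exactly those of PA degree over $\emptyset^{(\omega)}$. The oracle $\emptyset^{(\omega)}$ itself is too weak.
- The solution of the Blackwell optimality equations is Turing equivalent to $\emptyset^{(\omega)}$.

The upper bounds hold for every effectively given SMDC with finite action sets under the assumptions of [5]. The lower bounds use only states that are positive recurrent under every average optimal policy.

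The closest earlier results known to us are the following. Papadimitriou and Tsitsiklis [16] proved that control of closed networks with several servers is complete for exponential time. Gamarnik and Katz [7] proved that stability is undecidable for a class of multiclass networks. Abdulla et al. [1] obtained undecidability for qualitative objectives in decision processes on vector addition systems. Leike and Hutter [13] placed discount optimal policies for general history-dependent environments at low levels of the arithmetical hierarchy, and pointed out the role of ties. None of these results concerns sensitive optimality. Our network has one server, is stable under every non-idling policy, and needs every level of the hierarchy.

Two of our tools have clear ancestors. The zero test in section 3 is a quantitative version of Jančar's device [9] of switching between two copies of a counter machine. The cost is made increasing by means of work conservation, cf. Kleinrock [11].

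Section 2 gives the model and the upper bounds. In section 3 we evaluate sentences of arithmetic with a finite system of operator equations for power series. In section 4 we realize this system in a network and prove the main theorem.

## 2. The model and the upper bounds

Consider an SMDC with a denumerable state space $E$, identified with $\mathbb N=\{0,1,\dots\}$, and finite action sets $A(i)$. A *policy* is an element $f$ of $F=\prod_iA(i)$. For an interest rate $s>0$, let $r^f(s)$ and $q^f(s)$ be the discounted one-step rewards and transition probabilities. The total discounted rewards satisfy $v^f=r^f+q^fv^f$. We write $P(f)=q^f(0)$, and we use $r^a,q^a,P^a$ for the rows belonging to an action $a$.

Laurent series in $s$ are ordered lexicographically: a nonzero series has the sign of its first nonzero coefficient. Maxima and positive parts of series refer to this order. The coefficient of $s^k$ in $y$ is denoted by $y^{(k)}$.

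Assumptions 1–5 of [5] are boundedness and continuity conditions on the rewards, the transition times and the deviation matrices. They refer to a norm $\|y\|_\mu=\sup_i|y_i|/\mu_i$ with $\mu\geq1$. We need the following consequences.

**(A)** ([5], section 2, in particular theorem 2.4 and (2.31).) Both $r^f$ and $q^f$ are power series with $\mu$-bounded coefficients, and the stationary matrix $\Pi(f)$ of $P(f)$ is $\mu$-bounded. There are positive integers $c_1,c_2$ such that, for all $f$ and $0<s<1/c_2$,
$$v^f(s)=\sum_{k\geq-1}V^{(k)}(f)s^k,\qquad \|V^{(k)}(f)\|_\mu\leq c_1c_2^k. \tag{2.1}$$

**(B)** ([5], theorem 3.7.) There is a policy whose series $v$ satisfies $v\geq v^f$ for all $f$. This series solves the Blackwell optimality equations
$$\min_{a\in A(i)}\psi_i(a)=0,\qquad\text{where }\psi_i(a)\equiv v_i-(r^a+q^av)_i. \tag{2.2}$$

For an integer $\alpha\geq-1$, let $F_\alpha$ be the set of policies with $v_i-v^f_i=O(s^\alpha)$ for all $i$. Let $F_\omega$ be the intersection of these sets. Thus $F_{-1}=F$, and $F_0$, $F_{n+1}$ and $F_\omega$ consist of the average, $n$-discount and Blackwell optimal policies respectively.

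DEFINITION 2.1

An SMDC is *effective* if it satisfies assumptions 1–5 of [5] and the following two conditions.

(a) The finite set $A(i)$ and an integer $m_i\geq\mu_i$ can be computed from $i$.

(b) An algorithm with oracle $f$ computes $v_i^f(s)$ to any prescribed precision from $i$ and a rational $s>0$.

We recall some facts of computability theory, cf. [10,17,18]. Let $\Phi_e^Y$ be the partial function computed by program $e$ with oracle $Y$, and let $Y'$ be the halting problem relative to $Y$. An oracle $X$ has *PA degree over* $Y$, written $X\gg Y$, if it computes a total 0–1 function that agrees with $e\mapsto\Phi_e^Y(e)$ wherever the latter equals 0 or 1. A subset of $F$ is *effectively closed in* $Y$ if its complement is a union of cylinder sets that can be enumerated with oracle $Y$.

- If $X\gg Y$, then $X$ computes a member of every nonempty subset of $F$ that is effectively closed in $Y$.
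- If $X\gg Y$, then $X$ computes $Y$, but $Y$ does not compute $X$.
- We have $Y'\gg Y$. There is also an $X\gg Y$ that does not compute $Y'$ (the low basis theorem).
- A function is computable from $\emptyset^{(m)}$ if and only if it is an $m$-fold iterated pointwise limit of a computable array of functions (the limit lemma).

LEMMA 2.1

In an effective SMDC, $V_i^{(k)}(f)$ is computable from $i$, $k$ and the oracle $f$.

*Proof*

For $0<s\leq1/(2c_2)$, (2.1) gives
$$\Big|V_i^{(k)}(f)-s^{-k}\Big(v_i^f(s)-\sum_{l<k}V_i^{(l)}(f)s^l\Big)\Big|\leq2c_1c_2^{k+1}m_is .$$
So the coefficients can be computed recursively in $k$. □

THEOREM 2.2

In an effective SMDC the following assertions hold.

(a) If $0\leq\alpha\leq\omega$ and $X\gg\emptyset^{(\alpha)}$, then $X$ computes a policy in $F_\alpha$.

(b) The array $(v_i^{(k)})$ is computable from $\emptyset^{(\omega)}$.

*Proof*

As in [5], we use weighted sums $G_k(f)=\sum_i2^{-i}m_i^{-1}V_i^{(k)}(f)$. They are computable by lemma 2.1 and (2.1). Let $g_k$ be the maximum of $G_k$ on $F_k$. For $f\in F_k$ we have $V^{(k)}(f)\leq v^{(k)}$, with equality exactly when $f\in F_{k+1}$. Hence
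$$F_k=\{f\in F: G_l(f)\geq g_l\text{ for }-1\leq l<k\}. \tag{2.3}$$

We claim that $g_k$ is computable from $\emptyset^{(k+1)}$, uniformly in $k$. The number $g_{-1}$ is the maximum of a computable function on a computable product of finite sets, so it is computable. Suppose the claim holds below $k$. By (2.3), $F_k$ is effectively closed in $\emptyset^{(k)}$. For rational $t$, we have $g_k<t$ if and only if $\{f\in F_k:G_k(f)\geq t\}$ is empty. By compactness, this set is empty if and only if finitely many of the cylinders enumerated for its complement cover $F$. The oracle $\emptyset^{(k+1)}$ decides this, which proves the claim.

It follows that $F_\alpha$ is effectively closed in $\emptyset^{(\alpha)}$, also for $\alpha=\omega$. It is nonempty by (B), which gives (a). For (b), apply the same argument to $v_i^{(k)}=\max\{V_i^{(k)}(f):f\in F_k\}$. □

The lower bounds will rest on the following standard necessary condition.

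LEMMA 2.3

Let $f\in F_\alpha$ with $0\leq\alpha<\omega$, and let $i$ be positive recurrent under $P(f)$. Then $\psi_i(f(i))=O(s^{\alpha+1})$. If $f\in F_\omega$, then $\psi_i(f(i))=0$.

*Proof*

Put $y=v-v^f$. The vector with components $\psi_i(f(i))$ equals $y-q^fy$, which settles the second assertion. For finite $\alpha$ this vector is $O(s^\alpha)$, and its coefficient of $s^\alpha$ is $(I-P(f))y^{(\alpha)}$. The coefficient is nonnegative by (2.2), and multiplying it by $\Pi(f)$ gives zero. So it vanishes wherever $\Pi_{ii}(f)>0$. □

## 3. Signed programs and arithmetic

Suppose that a series $y$ is either zero or positive of exact order $m-1$. Then $(s^m-y)^+$ equals $s^m$ in the first case and zero in the second. Thus one power of $s$ pays for a logical negation, and a sum with positive weights acts as an existential quantifier. In this section we build a finite system of equations on this observation, using only operations that a network can carry out.

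Fix an integer $d\geq4$ and a rate $0<\lambda\leq1/6$; both will be specified later. A *configuration* is a vector $z=(z_0,\dots,z_d,z_*)\in\mathbb N^{d+2}$ with $z_d\geq1$. We call $z_j$ the content of *store* $j$. The stores $1,\dots,d-3$ are the *counters*, and $(z_0,z_d,z_*)$ is the *environment*.

Let $|z|$ be the sum of the components of $z$, and put $\|y\|=\sup_z2^{-|z|}|y(z)|$. Let $\mathcal L$ be the space of formal power series in $s$ whose coefficients are functions of $z$ with finite norm.

Let $D_0$ be the transition matrix that adds, to the three components of the environment, the arrivals of three independent Poisson processes of rate $\lambda$ during one exponential time of mean 1. Then $\|D_0\|=(1-3\lambda)^{-1}\leq2$. Discounting over this time gives the operator
$$D=\sum_{k\geq0}(-s)^kD_0^{k+1}$$
on $\mathcal L$. On series that do not depend on the environment, $D$ is multiplication by $\beta\equiv1/(1+s)$.

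For $0\leq j<d$, put $(C_jy)(z)=y(z-e_j+e_{j+1})$ if $z_j>0$, and $(C_jy)(z)=0$ otherwise. Put $M_j=C_jD^6$. A *word* is a finite, possibly empty, product of the letters $D,M_0,\dots,M_{d-1}$. Its *duration* counts 1 for each letter $D$ and 6 for each letter $M_j$. For $1\leq j<d$ define
$$\mathrm{inc}_j=M_0\cdots M_{j-1},\qquad \mathrm{dec}_j=M_j\cdots M_{d-1},$$
$$\mathrm{zero}_j=D^{6(d-j)}\,\mathrm{inc}_j\,\mathrm{dec}_j-\mathrm{dec}_j\,\mathrm{inc}_j\,D^{6(d-j)}.$$
The word $\mathrm{inc}_j$ carries a job from store 0 to store $j$, and $\mathrm{dec}_j$ carries one from store $j$ to store $d$. Each gives zero when its source is empty.

LEMMA 3.1

For $1\leq j<d$,
$$\mathrm{zero}_j=1_{\{z_j=0\}}\,D^{6(d-j)}\,C_0\cdots C_{d-1}\,D^{6d}.$$

*Proof*

The operators $C_1,\dots,C_{d-1}$ commute with $D$. So the first term of $\mathrm{zero}_j$ is $D^{6(d-j)}C_0\cdots C_{d-1}D^{6d}$. The second term is the same with $(C_j\cdots C_{d-1})(C_0\cdots C_{j-1})$ in the middle. This product equals $1_{\{z_j>0\}}C_0\cdots C_{d-1}$. □

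We next describe what is to be evaluated. A formula of arithmetic has *rank* 0 if all its quantifiers are bounded. It has rank $m\geq1$ if it is of the form $\forall t\,\neg\varphi(t)$ with $\varphi$ of rank $m-1$. Every sentence can be converted effectively into an equivalent one of some positive rank.

For $0\leq\alpha\leq\omega$, $e\in\mathbb N$ and $b\in\{0,1\}$, we can enumerate, uniformly in these parameters, a set $\Theta(\alpha,e,b)$ of ranked sentences such that
$$\Phi_e^{\emptyset^{(\alpha)}}(e)=b\iff\Theta(\alpha,e,b)\text{ contains a true sentence}. \tag{3.1}$$
For finite $\alpha$ this is Post's theorem, and we take all the sentences of rank $\alpha$. For $\alpha=\omega$, a halting computation consults only $\emptyset^{(0)},\dots,\emptyset^{(m)}$ for some $m$. We apply Post's theorem for each $m$ and take the union.

A *node* is a ranked sentence or a pair $(\alpha,e)$. We code nodes by natural numbers. Each node has a set of *entries*, as follows.

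- A true sentence of rank 0 has the entry $(+,\mathsf{leaf},0)$. A false one has no entries.
- A sentence $\forall t\,\neg\varphi(t)$ of rank $m$ has the entries $(+,\mathsf{leaf},m)$ and $(-,\mathsf{node},\varphi(t))$, $t\in\mathbb N$.
- A pair $(\alpha,e)$ has the entries $(+,\mathsf{node},\varphi)$ for $\varphi\in\Theta(\alpha,e,1)$ and $(-,\mathsf{node},\varphi)$ for $\varphi\in\Theta(\alpha,e,0)$.

The entries of a node can be enumerated from its code. Since counter machines compute all partial recursive functions [15], there is a nondeterministic counter machine that produces them. It is a finite directed graph whose edges carry instructions $\mathrm{inc}_j$, $\mathrm{dec}_j$ or $\mathrm{zero}_j$. The last two are enabled when counter $j$ is positive and zero respectively. There is an initial vertex $\mathsf{enum}$, and there are four final vertices $(\sigma,p)$, with $\sigma=\pm$ and $p\in\{\mathsf{leaf},\mathsf{node}\}$, which have no outgoing edges. Started with counters $(x,0,\dots,0)$, the machine can reach $(\sigma,p)$ with exactly those counter vectors $(x',0,\dots,0)$ for which $(\sigma,p,x')$ is an entry of $x$. We fix such a machine and let $d-3$ be its number of counters.

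We add five vertices $\mathsf{start},\mathsf{node},\mathsf{leaf},\mathsf{one},\mathsf{max}$. The *signed program* is the following system of equations for series $y_p\in\mathcal L$, one for each vertex:
$$y_{\mathsf{start}}=\kappa D(\mathrm{inc}_1\,y_{\mathsf{start}}+y_{\mathsf{node}}),\qquad y_{\mathsf{node}}=\kappa D\,\mathrm{inc}_{d-1}\,\mathrm{inc}_{d-2}\,y_{\mathsf{max}}, \tag{3.2}$$
$$y_p=\kappa D\sum_{(p,\mathrm{op},p')}\mathrm{op}\;y_{p'},\qquad y_{(\sigma,p)}=\sigma\kappa Dy_p, \tag{3.3}$$
$$y_{\mathsf{leaf}}=\kappa D\big[\mathrm{dec}_1(I-D)y_{\mathsf{leaf}}+(D^{6(d-1)}-\mathrm{dec}_1)y_{\mathsf{one}}\big], \tag{3.4}$$
$$y_{\mathsf{one}}=\beta,\qquad y_{\mathsf{max}}(z)=\big((By_{\mathsf{enum}})(z)\big)^+\quad\text{if }z_{d-2}=z_{d-1}=1. \tag{3.5}$$
Here $B=\frac12M_{d-2}M_{d-1}M_{d-1}$. The first equation in (3.3) is for the nonfinal vertices of the machine, and its sum runs over the outgoing edges. The second is for the final vertices.

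Call all vertices except $\mathsf{one}$ and $\mathsf{max}$ *ordinary*. After expansion, the equation of an ordinary vertex has the form
$$y_p=\kappa D\sum_{(\sigma,W,p')}\sigma\,W\,y_{p'}, \tag{3.6}$$
with finitely many *terms* $(\sigma,W,p')$, where $\sigma$ is a sign and $W$ is a word. We fix a rational $\kappa>0$ such that $\kappa\sum2^{1+\mathrm{duration}(W)}\leq\frac12$ in each of these equations. This choice does not depend on $\lambda$.

For the rest of this section let $(y_p)$ be any solution. Write $y_p[x]$ for the restriction of $y_p$ to configurations with counters $(x,0,\dots,0)$ and $z_{d-2}=z_{d-1}=0$. It is a function of the environment. We say that it has *type* $(\sigma,m)$ if, in every environment, its first nonzero coefficient is that of $s^m$ and has sign $\sigma$.

LEMMA 3.2

(a) $y_{\mathsf{leaf}}[m]$ has type $(+,m)$.

(b) If $y_{\mathsf{enum}}[x]$ has type $(+,m)$, then so has $y_{\mathsf{node}}[x]$. If $y_{\mathsf{enum}}[x]$ is zero or has a type $(-,m)$, then $y_{\mathsf{node}}[x]=0$.

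(c) Suppose that for every entry $(\sigma,p,x')$ of $x$, the series $\sigma y_p[x']$ is zero or has a type. If all these series are zero, then $y_{\mathsf{enum}}[x]=0$. If $m$ is the least order that occurs, and all series of order $m$ have the same sign $\tau$, then $y_{\mathsf{enum}}[x]$ has type $(\tau,m)$.

*Proof*

(a) Put $n=6(d-1)$. For $z_1=0$, (3.4) gives $y_{\mathsf{leaf}}(z)=\kappa\beta^{n+2}$. For $z_1>0$ the terms with $y_{\mathsf{one}}$ cancel. Induction on $z_1$ yields
$$y_{\mathsf{leaf}}(z)=\kappa\beta^{n+2}\big(\kappa\beta^{n+1}(1-\beta)\big)^{z_1},$$
and $1-\beta=s+O(s^2)$.

(b) The word $\mathrm{inc}_{d-1}\mathrm{inc}_{d-2}$ puts one job in each of the stores $d-2$ and $d-1$, and $B$ removes them again. Neither changes the counters. The constant terms of these operators are nonnegative. The leading $D$ in (3.2) supplies the two jobs with positive probability in every environment. The assertion now follows from (3.2) and (3.5).

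(c) Let $S$ be the set of pairs $(p,z)$ with $z_{d-2}=z_{d-1}=0$ such that the machine, started on $x$, can reach $p$ with the counters of $z$. On $S$, equations (3.3) read $y=c+Ty$. Here $c=\sigma\kappa Dy_p$ at the final vertices and $c=0$ elsewhere.

By lemma 3.1, each operator occurring in $T$ acts on the counters exactly as its instruction does. So $T$ does not lead out of $S$, and $T^{(0)}\geq0$. Moreover $\|T^{(0)}\|\leq\frac12$ by the choice of $\kappa$.

Suppose $c=O(s^m)$. Induction on $k<m$ gives $y^{(k)}=T^{(0)}y^{(k)}$ on $S$, hence $y^{(k)}=0$. It follows that
$$y^{(m)}=\sum_{n\geq0}(T^{(0)})^nc^{(m)}.$$
This settles the case $c=0$. In the other case $\tau c^{(m)}\geq0$, and the inequality is strict in every environment for at least one entry. Every enabled instruction has positive mass under $T^{(0)}$ in every environment, because the leading $D$ can supply store 0. So from every environment, some power of $T^{(0)}$ gives positive mass to that entry. Hence $\tau y^{(m)}_{\mathsf{enum}}[x]>0$. □

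THEOREM 3.3

Every solution of the signed program has the following properties.

(a) Let $\varphi$ be a sentence of rank $m$. If $\varphi$ is true, then $y_{\mathsf{enum}}[\varphi]$ has type $(+,m)$. If $\varphi$ is false, then $y_{\mathsf{enum}}[\varphi]$ is zero for $m=0$ and has type $(-,m-1)$ for $m\geq1$.

(b) If $\Phi_e^{\emptyset^{(\alpha)}}(e)$ equals 1 or 0, then $y_{\mathsf{enum}}[(\alpha,e)]$ has type $(+,m)$ or $(-,m)$ respectively, for some finite $m$. If $\alpha$ is finite, then $m=\alpha$.

*Proof*

We prove (a) by induction on $m$. For $m=0$ it follows from lemma 3.2(a) and (c). Let $m\geq1$. By the induction hypothesis and lemma 3.2(b), a negative entry contributes a series of type $(-,m-1)$ if its sentence is true, and zero otherwise. The positive entry contributes type $(+,m)$. The sentence $\varphi$ is true exactly when all the sentences in its negative entries are false. Lemma 3.2(c) completes the step.

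In (b), by (3.1), exactly one of the sets $\Theta(\alpha,e,1)$ and $\Theta(\alpha,e,0)$ contains a true sentence. By (a) and lemma 3.2(b), there are nonzero contributions and all have the stated sign. For finite $\alpha$ they all have order $\alpha$. Apply lemma 3.2(c). □

## 4. A single server network with quadratic holding cost

We use the model of section 4 of [5]. There are $K$ queues with independent Poisson arrivals, and there is a transient routing matrix. A state $i\in\mathbb N^K$ lists the queue lengths. After each service completion, and after an arrival to the empty network, the server selects a nonempty queue. It may neither idle nor preempt. In our instance all service times are exponential with mean 1, and the only cost is a holding cost at rate $h(i)$. Rewards are negative costs.

Optimality equations cannot subtract one value from another. We therefore put two copies of the signed program into the network, and obtain a solution of the program as the difference of their values.

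**The line.** Each store $j=0,\dots,d$ is a queue, followed by two *transit queues* $j'$ and $j''$. Jobs move along
$$0\to0'\to0''\to1\to\cdots\to d\to d'\to d''\to\text{exit}.$$

**The control queues.** A *gate* for a set $J\subset\{0,\dots,d-1\}$ is a chain of three queues $g_1\to g_2\to g_3$. A *path* for a word is a chain that has, in the order of the letters, one *plain* queue for each $D$ and one gate for $\{j\}$ for each $M_j$. Different paths use different queues. For each vertex $p$ and sign $\tau$ we define a destination $[p,\tau]$.

- $[\mathsf{one},+]$ is a queue called $\mathsf{pay}$, from which jobs exit. The destination $[\mathsf{one},-]$ is the exit itself.
- For ordinary $p$, $[p,\tau]$ is a plain queue. For each term $(\sigma,W,p')$ in (3.6), a job leaving it enters with probability $\kappa$ a path for $W$ that ends at $[p',\sigma\tau]$. With the remaining probability, which is positive, the job goes to $\mathsf{pay}$.
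- $[\mathsf{max},\tau]$ is the first queue of a gate for $\{d-2,d-1\}$. After this gate the job takes, with probability $\frac12$ each, a path for $M_{d-1}M_{d-1}$ to $[\mathsf{enum},\tau]$ or a path for $M_{d-2}M_{d-1}$ to $[\mathsf{enum},-]$.

Finally, there are two queues $*$ and $\mathsf{in}$, with routing $*\to\mathsf{in}\to[\mathsf{start},+]$. All queues outside the line, except $*$, are *control queues*. The queues $\mathsf{in}$ and $\mathsf{pay}$ are not counted as plain.

Every routing cycle passes through an ordinary vertex, so the routing matrix is transient. Let $S_k$ be the total remaining service time of a job that starts in queue $k$. Its mean $w_k$ and its variance are positive rationals, and $w_k\geq1$. Jobs arrive only at the queues $0$, $d$ and $*$, each at rate $\lambda$. We choose $\lambda$ so that the load is
$$\rho\equiv\lambda(w_0+w_d+w_*)=1/10 .$$
In particular, $\lambda$ is rational and less than $1/6$.

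**The cost.** Let $N_C$ and $N_T$ be the numbers of jobs in control queues and in transit queues. If both are at most 1, the state has a *position* $(c,t)$. It names the occupied control and transit queues, with "–" for none. We divide the states into three classes.

- *Passive* states have a position $(-,t)$ or $(c,d')$. These include the empty state.
- *Active* states have a position $(c,-)$ with $c$ plain or $c=\mathsf{pay}$, or one of the positions
$$(g_1,-),\ (g_1,j'),\ (g_2,j'),\ (g_2,j''),\ (g_3,j''),\ (g_3,-), \tag{4.1}$$
where $g_1,g_2,g_3$ is a gate for $J$ and $j\in J$.
- All other states are *forbidden*. They can be entered, but they carry a penalty.

Give a position the value 2 if it is forbidden, $-1$ if it is $(\mathsf{pay},-)$, and 0 otherwise. Any function of the position that vanishes at $(-,-)$ can be written as $\sum a_ci_c+\sum a_ti_t+\sum a_{ct}i_ci_t$. Let $h_0$ be this polynomial plus
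$$L\Big[N_C(N_C-1)+N_T(N_T-1)+\sum_ki_k(i_k-1)\Big],$$
where $k$ runs over the control and transit queues. The added term vanishes on states that have a position.

Let $A$ bound the absolute values of the coefficients $a_c,a_t,a_{ct}$. If $N=\max(N_C,N_T)\geq2$, then
$$h_0\geq LN(N-1)-A(2N+N^2)\geq(L-4A)N(N-1).$$
So for a large integer $L$ we have $h_0\geq2$ on all forbidden states. For large $L$ the terms $Li_k^2$ also make $h_0$ convex. Fix such an $L$, and put
$$h=h_0+L'H,\qquad H(i)=\Big(\sum_kw_ki_k\Big)^2+\sum_k\operatorname{Var}(S_k)\,i_k, \tag{4.2}$$
where the sums now run over all queues. We take the integer $L'$ so large that every monomial of degree 1 or 2 has a positive coefficient in $h$. Then $h$ is a convex increasing quadratic polynomial with rational coefficients, and $h(0)=0$. This completes the definition of the network.

LEMMA 4.1

The network is an effective SMDC. There are a vector $\mu$ with $1\leq\mu_i\leq2^{|i|}$, for which (A) and (B) hold, and a constant $\delta<1$ such that
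$$(P^a\mu)_i\leq\delta\mu_i,\qquad i\neq0,\ a\in A(i). \tag{4.3}$$

*Proof*

Put $\gamma_k=\mathbb E e^{\eta S_k}$ and $\mu_i=\prod_k\gamma_k^{i_k}$. For small $\eta>0$ we have $1<\gamma_k\leq2$. Conditioning on the first service of a job shows that its routing multiplies the expectation of $\mu$ by $1-\eta$. The arrivals during a service multiply it by
$$\big(1-\lambda(\gamma_0+\gamma_d+\gamma_*-3)\big)^{-1}=1+\rho\eta+O(\eta^2).$$
This gives (4.3).

In section 4 of [5], assumptions 1–5 are derived from this drift inequality and the exponential tails of the service times. The derivation covers every nonnegative, nondecreasing, polynomially bounded holding cost. It enlarges the single component $\mu_0$, which gives an equivalent norm.

To compute $v_i^f(s)$, record the queue in service as an extra coordinate and uniformize at rate $\Lambda=1+3\lambda$. If $X_n$ is the vector of queue lengths after $n$ steps, then
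$$v_i^f(s)=-\sum_{n\geq0}\Lambda^n(\Lambda+s)^{-n-1}\,\mathbb E\,h(X_n).$$
Each expectation is a rational number computable from $f$. The tail of the series has a computable bound, because $|X_n|\leq|i|+n$. □

By (4.3), under every policy the empty state is positive recurrent and is reached from every state. Hence average rewards do not depend on the initial state.

We shall also use a *comparison principle*. Fix one action in each state of a set $S$ that does not contain the empty state, and let $P$ be the resulting matrix. Let $y$ be $\mu$-bounded, with $y\leq Py$ on $S$ and $y\leq0$ at all successors of $S$ outside $S$. Then $y\leq0$ on $S$. Indeed, (4.3) gives $\|1_Sy^+\|_\mu\leq\delta\|1_Sy^+\|_\mu$.

The next lemma removes the term $H$ from the optimality equations. Let $o$ be the state with one job in $d'$ and no other jobs.

LEMMA 4.2

There is a power series $u$ with $\mu$-bounded coefficients such that $u_o=0$ and, for $i\neq0$,
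$$\psi_i(a)=u_i-Q_i(a),\qquad Q_i(a)\equiv-\beta h_0(i)+(q^au)_i. \tag{4.4}$$
In particular, $u_i=\max_aQ_i(a)$ for $i\neq0$.

*Proof*

Sample the route and all service times of each job when it arrives, or at time 0 if it is present initially. The total remaining work $Z(t)$ then has the same path under every non-idling policy.

Given the observed history, the remaining service times of the jobs present are independent. By lack of memory, a job in queue $k$ has remaining time distributed as $S_k$. Thus the expectation of $H$ at time $t$ equals $\mathbb EZ(t)^2$. The discounted cost $Y$ of $H$ is therefore the same for all policies. Consequently it satisfies its one-step equation for every action.

The discounted time spent in the empty state is also the same for all policies. By (A), applied to the holding cost $1_{\{i\neq0\}}$, it has a Laurent expansion. Its leading term is $(1-\rho)/s$. Multiplication by $s/(1-\rho)$ gives a power series $\zeta$ with $\zeta^{(0)}_i=1$ for all $i$, and with $\zeta_i=(q^a\zeta)_i$ for all $i\neq0$ and all $a$.

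Put $\bar v=v+L'Y$ and $u=\bar v-(\bar v_o/\zeta_o)\zeta$. The coefficient of $s^{-1}$ in $\bar v$ does not depend on the state, so $u$ is a power series. External arrivals do not change $h_0$, so the discounted cost of $h_0$ over one service is $\beta h_0(i)$. Substitution in (2.2) gives (4.4). □

We now list the possible transitions. In a passive state, a given action leads either only to passive states or only to forbidden states. Indeed, serving $*$ gives a passive state only in position $(-,d')$, and serving $d'$ in the presence of a control job gives a forbidden state. Serving a store gives a forbidden state exactly when a transit job is already present. All remaining actions keep the state passive.

In an active state we call the following actions *regular*:

| position | regular action |
|---|---|
| $(g_1,-)$, in a gate for $J$ | serve a nonempty store $j\in J$ |
| $(g_2,j')$ or $(g_3,j'')$ | serve the transit job |
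| any other active position | serve the control job |

Regular actions pass a gate through the six positions (4.1), in that order. The passage takes six services and carries one job from store $j$ to store $j+1$.

An action that is not regular never leads from an active state to an active state. Serving the wrong one of the control and transit jobs gives $(g_2,-)$, $(g_1,j'')$, $(g_3,j')$, or a position $(c,j'')$ in which $c$ is a successor of $g_3$ or is absent. None of these is active. Serving $*$ gives $N_C=2$. Serving a store irregularly gives $N_T=2$ or a position $(c,j')$ outside (4.1). Note also that no action at all leads from $(\mathsf{pay},-)$ to an active state.

A job in $d'$ lets control jobs pass without penalty and without reward. This gives the server a free way to abandon a computation, as the next lemma shows. Let $R$ be the set of passive states with at least one job in the line outside $d''$.

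LEMMA 4.3

We have $u_i^{(0)}<0$ for forbidden $i$, and $u_i=0$ for $i\in R$.

*Proof*

Put $U=u^{(0)}-u_0^{(0)}$. Then $U_0=0$ and $U_i=-h_0(i)+\max_a(P^aU)_i$ for $i\neq0$.

Let $\chi$ equal $1$, $0$ and $-1$ on active, passive and forbidden states respectively. The list of transitions shows that $-h_0(i)+(P^a\chi)_i\leq\chi_i$ for all $i\neq0$ and all $a$. The comparison principle gives $U\leq\chi$.

By the same principle, $U$ is at least the expected total of $-h_0$ until the network is empty, under any policy. Start in $o$, and give first priority to transit jobs and second priority to control jobs. Then $N_C,N_T\leq1$ at all times, so $h_0\leq2$. During the first two services $h_0=0$. The expected number of services is $2/(1-\rho)$. Hence $U_o\geq-4\rho/(1-\rho)=-4/9$. Since $u_o=0$,
$$u^{(0)}=U-U_o\leq U+4/9\leq\chi+4/9 . \tag{4.5}$$
This proves the first assertion.

Call an action in a state of $R\setminus\{o\}$ *good* if it leads only to $R$. A good action always exists:

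- If there is a control job, serve it.
- In position $(-,-)$, serve a store.
- In position $(-,t)$, with $t$ a transit queue other than $d'$, serve $t$.
- In position $(-,d')$, serve $*$ if it is nonempty. Otherwise some store is nonempty, because the state is not $o$, and serving $d'$ is good.

Apply the comparison principle to $-u^{(0)}$ with these actions. It gives $u^{(0)}\geq0$ on $R$.

Next we show that $Q_i^{(0)}(a)<0$ if $a$ is not good. This is clear if $a$ leads to forbidden states. The only other case is service of $d'$ in position $(-,d')$ when all stores are empty and $*$ is nonempty. With probability $(1+2\lambda)^{-2}$, no job arrives at a store during this service and the next. On this event a forbidden state is unavoidable: the server must serve $*$ either at once or after serving $d''$. Since $U\leq0$ on passive states and $U\leq-1$ on forbidden states, (4.5) gives
$$Q_i^{(0)}(a)\leq-(1+2\lambda)^{-2}+4/9\leq-9/16+4/9<0 .$$

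Thus the maximizing actions on $R\setminus\{o\}$ are good. With these actions $u=qu$ there, and $u_o=0$. If the coefficients of $u$ below order $k$ vanish on $R$, then $u^{(k)}=Pu^{(k)}$ on $R\setminus\{o\}$. The comparison principle, applied to $\pm u^{(k)}$, shows that $u^{(k)}$ vanishes on $R$ as well. □

Call an active state *safe* if store $d$ is nonempty. If $(c,-)$ is an active position and $z$ is a configuration, let $u_c(z)$ be the value of $u$ in the safe state with that position and contents $z$. For the exit we put $u_c=0$, which agrees with lemma 4.3. These series belong to $\mathcal L$ by lemma 4.1.

LEMMA 4.4

(a) In a safe state, $u_i\geq0$. If the position is $(\mathsf{pay},-)$, then $u_i=\beta$. In any other position, irregular actions have $Q_i(a)\leq0$, and $u_i$ is the maximum of $Q_i(a)$ over the regular actions, or zero if there are none.

(b) The series $y_p=u_{[p,+]}-u_{[p,-]}$ solve the signed program.

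(c) In a safe state $i$ with position $([\mathsf{max},+],-)$ and contents $z$, where $z_{d-2}=z_{d-1}=1$,
$$Q_i(d-2)-Q_i(d-1)=(By_{\mathsf{enum}})(z). \tag{4.6}$$

*Proof*

First note that $q^a$ preserves the lexicographic order. Suppose a series is nonnegative at all successors of a state, and let $m$ be the least order that occurs among them. Then its image starts with the positive number obtained by applying $P^a$ to the coefficient of $s^m$.

(a) From a safe state, an irregular action leads to $R$ or to forbidden states. So $(q^au)_i\leq0$ by lemma 4.3. In position $(\mathsf{pay},-)$ the regular action leads to $R$, which gives $u_i=\beta$.

In any other position $(c,-)$, serving store $d$ leads to $R$, so $u_i\geq0$. From the four middle positions in (4.1), regular actions lead in at most four steps to $(g_3,-)$. Hence $u_i\geq0$ there too. Regular actions lead only to safe states or to $R$, so they have $Q_i(a)\geq0$. This proves (a).

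(b), (c) Let $r_{cc'}$ denote the routing probabilities. By (a), for a plain queue $c$ and for a gate for $J$,
$$u_c=D\sum_{c'}r_{cc'}u_{c'},\qquad u_{g_1}=\max_{j\in J}M_j\sum_{c'}r_{g_3c'}u_{c'} .$$
In the second formula an empty store contributes zero, which does not affect a maximum of nonnegative series. Thus a path for $W$ applies the operator $W$ to the value of its destination. For an ordinary vertex $p$ with $n_p$ terms we get
$$u_{[p,\tau]}=D\Big(\kappa\sum_{(\sigma,W,p')}Wu_{[p',\sigma\tau]}+(1-\kappa n_p)\beta\Big).$$
Subtracting the equations for the two signs gives (3.6). Also $y_{\mathsf{one}}=\beta$.

It remains to consider $[\mathsf{max},\tau]$ with $z_{d-2}=z_{d-1}=1$. On these configurations, words beginning with $M_{d-2}M_{d-2}$ or $M_{d-1}M_{d-1}$ give zero, because the second letter finds its store empty. Moreover $\frac12M_{d-1}M_{d-2}M_{d-1}$ agrees with $B$ there. Hence
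$$Q_i(d-2)=(Bu_{[\mathsf{enum},\tau]})(z),\qquad Q_i(d-1)=(Bu_{[\mathsf{enum},-]})(z).$$
For $\tau=+$ this is (4.6). Taking the maximum for each $\tau$ and subtracting gives (3.5). □

We can now prove the main result.

THEOREM 4.5

There is a non-idling, nonpreemptive single server network with Poisson arrivals, exponential service times of mean 1, load $1/10$, rational data and a convex increasing quadratic holding cost, for which the following assertions hold.

(a) For every $\alpha$ with $0\leq\alpha\leq\omega$, an oracle $X$ computes a policy in $F_\alpha$ if and only if $X\gg\emptyset^{(\alpha)}$.

(b) The array of coefficients of the solution $v$ of the Blackwell optimality equations is Turing equivalent to $\emptyset^{(\omega)}$.

*Proof*

The upper bounds follow from lemma 4.1 and theorem 2.2. For the lower bounds, let $i(x)$ be the state with one job in $[\mathsf{max},+]$, $x$ jobs in store 1, one job in each of the stores $d-2$, $d-1$ and $d$, and no other jobs.

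We first show that under every $f\in F_0$ the state $i(x)$ is positive recurrent, and that $f(i(x))$ is $d-2$ or $d-1$. Consider the following trajectory from the empty state.

1. A job arrives at $*$ and is served without further arrivals.
2. It is served at $\mathsf{in}$. During this service $x+2$ jobs arrive at store 0, one arrives at store $d$, and none arrives at $*$.
3. No more jobs arrive, and regular actions are taken. The control job takes the loop at $[\mathsf{start},+]$ exactly $x$ times, moves to $[\mathsf{node},+]$, and follows the path to $[\mathsf{max},+]$.

This trajectory ends in $i(x)$. The actions in steps 1 and 2 are the only available ones. All states in step 3, including $i(x)$, are safe. From each of them, regular actions reach $(\mathsf{pay},-)$ with positive probability, for instance through $[\mathsf{enum},+]$. By lemma 4.4(a), $u^{(0)}>0$ in these states, so every irregular action has $\psi^{(0)}>0$.

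By lemma 2.3, $f$ takes a regular action in any of these states that is positive recurrent. Before $i(x)$ the regular action is unique. The empty state is positive recurrent, and so is every state accessible from it. Induction along the trajectory proves the claim.

(a) Let $f\in F_\alpha$, let $x$ be the node $(\alpha,e)$, and put $i=i(x)$. Suppose $\Phi_e^{\emptyset^{(\alpha)}}(e)=1$. By theorem 3.3(b) and lemma 4.4, the series
$$\psi_i(d-1)=Q_i(d-2)-Q_i(d-1)$$
is positive. If $\alpha$ is finite, it has exact order $\alpha$. Lemma 2.3 therefore excludes the action $d-1$, and $f(i)=d-2$. In the same way, $f(i)=d-1$ if $\Phi_e^{\emptyset^{(\alpha)}}(e)=0$.

Map $e$ to 1 if $f(i(x))=d-2$, and to 0 otherwise. This function is total and computable from $f$. It agrees with $\Phi_e^{\emptyset^{(\alpha)}}(e)$ wherever that value is 0 or 1. Hence every $X$ that computes $f$ satisfies $X\gg\emptyset^{(\alpha)}$.

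(b) The holding cost during a service does not depend on the queue served. So the left-hand side of (4.6) equals $(q^{d-2}v-q^{d-1}v)_i$. Its coefficients are computable from those of $v$, since (2.1) and the distribution of the arrivals give computable bounds on the tails of the sums.

Take $i=i(\varphi)$, where $\varphi$ is a sentence of rank $m\geq1$. By theorem 3.3(a), the coefficient of $s^{m-1}$ is negative if $\varphi$ is false and zero if $\varphi$ is true. Thus the false sentences can be enumerated from $v$. Exactly one of a sentence and its negation is false, so $v$ decides arithmetical truth. □

COROLLARY 4.6

The network of theorem 4.5 has the following properties for every $n\geq-1$.

(a) Some $n$-discount optimal policy is an $(n+2)$-fold iterated pointwise limit of a computable array of policies. None is an $(n+1)$-fold limit.

(b) No Blackwell optimal policy is computable from the set of true sentences of arithmetic. In particular, none is obtained from a computable array by finitely many iterated limits.

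(c) Some $n$-discount optimal policy is not $(n+1)$-discount optimal.

*Proof*

For every $Y$ we have $Y'\gg Y$, while $Y\gg Y$ fails. Together with the limit lemma this gives (a) and (b). For (c), choose $X\gg\emptyset^{(n+1)}$ that does not compute $\emptyset^{(n+2)}$. By theorem 4.5, $X$ computes a policy in $F_{n+1}$ but none in $F_{n+2}$. □

The degree of the cost cannot be lowered, since for linear costs a priority order is Blackwell optimal. By theorem 2.2, the required oracles cannot be raised in any effective SMDC. Our construction uses exact ties between actions and enough queues to hold a counter machine. We do not know how few queues suffice, or whether a separable cost $\sum_kh_k(i_k)$ with convex polynomials $h_k$ can behave in the same way.
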